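\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\setlist[enumerate]{label=(\textit{\roman*})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE A tight lower bound on the gradient complexity of deterministic FISTA restart schemes with non-decreasing periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restart schemes give accelerated first order methods a linear rate under a quadratic functional growth condition. For problems with condition number $\kappa$, the analysis of Alamo, Krupa and Limon leads to $O(\sqrt\kappa\ln(\kappa G/\epsilon))$ iterations to reduce the norm of the gradient mapping from $G$ to $\epsilon\le G/2$. We prove that, for large $\kappa$, the factor $\kappa$ inside the logarithm cannot be removed by any deterministic scheme that restarts constant-step FISTA, from its last or best iterate, with non-decreasing periods. Each such scheme needs $\Omega(\sqrt\kappa\ln\kappa)$ iterations just to halve the gradient of some smooth strongly convex function, whereas $O(\sqrt\kappa)$ suffice for other first order methods. The scheme may know $\kappa$ and see the value and gradient at every iterate, but it is not given the optimal value. The bound survives the insertion of any number of gradient steps, and it also holds for Nesterov's constant-momentum method. Quadratic functions cannot yield this bound. Our example couples a slow quadratic with oscillators driven at resonance.
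\end{abstract}

\begin{IEEEkeywords}
Convex Optimization, Accelerated First Order Methods, Restart Schemes, Lower Complexity Bounds.
\end{IEEEkeywords}

\section{Introduction}

Accelerated first order methods (AFOMs), such as Nesterov's fast gradient method \cite{Nes} and FISTA \cite{BT}, reduce the objective gap of a convex problem at the rate $O(1/k^2)$. If the objective has quadratic functional growth (QFG), suitable restarts make the rate linear \cite{NNG}. Since the gap is rarely known, a solver usually stops when the gradient, or the composite gradient mapping, is small. This paper studies how long a restart scheme takes to pass that test.

Many restart schemes with a guaranteed rate never shorten their period. The scheme of \cite[\S 5.2.2]{NNG} uses a constant period computed from the growth parameter. The schemes of \cite{FQ}, \cite{ADLR} and \cite{Free} estimate this parameter and lengthen the period when the estimate proves too optimistic. Alamo, Krupa and Limon \cite{AKL} give a scheme for a broad class of AFOMs that needs no problem parameters and whose periods are again non-decreasing. Its bound is, at high accuracy, within a factor of about $3/2$ of the bound for the best constant period. Remark~1 of \cite{AKL} transfers this bound to the gradient test. In terms of the condition number $\kappa$ and the initial gradient norm $G$, it gives $O(\sqrt\kappa\ln(\kappa G/\epsilon))$ iterations for a tolerance $\epsilon$ (see Section~\ref{sec:upper}).

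Methods designed for the gradient norm have better guarantees. OGM-G \cite{KF} changes the momentum coefficients. Lan, Ouyang and Zhang \cite{LOZ} use regularization, and obtain $O(\sqrt\kappa\ln(G/\epsilon))$ iterations for smooth strongly convex problems without knowing $\kappa$. This matches the classical lower bound on quadratics \cite{Nem}. One may therefore ask whether the extra term $\sqrt\kappa\ln\kappa$ belongs to the restart schemes or only to their analysis, which passes through the objective gap.

The lower bounds known to us do not decide this. Du \cite{Du} shows that the smallest queried gradient of the non-restarted fast gradient method has worst-case order $k^{-3/2}$ on convex functions. Vernimmen and Glineur \cite{VG} limit the last-iterate gradient rate of non-adaptive methods that do not know the horizon. Pokutta and Stellato \cite{PS} determine the asymptotic rate of Nesterov's method on strongly convex functions, a quantity that an additive term does not affect. The schemes above are adaptive, converge linearly, and could test the gradient at every iterate.

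We show that the extra term belongs to the schemes. For large $\kappa$ and every deterministic constant-step scheme with non-decreasing periods, in the model of Section~\ref{sec:problem}, we construct a smooth strongly convex function on which all gradients exceed $G/2$ during $\Omega(\sqrt\kappa\ln\kappa)$ iterations. The order obtained from \cite{AKL} is thus the best possible in this family, and the whole family is suboptimal among first order methods.

The construction uses the Chebyshev argument of \cite{Nem}, the classical resisting oracle technique, and the interpolation theorem of \cite{THG}. Rotating trajectories have served before as counterexamples for momentum methods, notably in \cite{GTD}. The new step is to use the strict convexity of a slow quadratic to set such rotations going from rest, again after each restart and without knowing when the next restart will come.

Section~\ref{sec:problem} defines the problems and schemes. Section~\ref{sec:upper} records the upper bounds. Section~\ref{sec:lower} contains the construction and the main theorem, and Section~\ref{sec:apply} applies it to schemes of the literature. Section~\ref{sec:concl} concludes.

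\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_H^2\doteq x^\top Hx$. We identify $\R^2$ with $\mathbb C$ and keep the real inner product $\ip{\cdot}{\cdot}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $c$ denotes positive constants that may change between occurrences. These, and the constants in $O(\cdot)$, depend at most on the number $a$ of Assumption~\ref{as:mom}. The symbol $o(\cdot)$ refers to $\kappa\to\infty$ with $a$ fixed, uniformly in everything else.

\section{Problem statement}\label{sec:problem}

Consider a solvable problem
\begin{equation}\label{eq:OP}
f^*=\min_{x\in\R^d}f(x),\qquad f=h+\Psi,
\end{equation}
where $h$ is convex and $L$-smooth and $\Psi$ is proper, closed and convex. Let $\Omega_f$ be its optimal set and $z_0\in\operatorname{dom}f$ the initial point. We assume the QFG condition
\[
f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\Omega_f)^2\quad\text{if }f(x)\le f(z_0),
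\]
with $0<\mu\le L$, and write $\kappa\doteq L/\mu$. The gradient mapping is
\[
g(y)\doteq L\big(y-\operatorname{prox}_{\Psi/L}(y-\nabla h(y)/L)\big).
\]
Our lower bounds use only $\Psi=0$ and $\mu$-strongly convex $f$, in which case $g=\nabla f$.

A \emph{run} of the AFOM from $z$ sets $x_0=y_0=z$ and iterates
\begin{equation}\label{eq:run}
x_t=y_{t-1}-\tfrac1L g(y_{t-1}),\quad y_t=x_t+\beta_t(x_t-x_{t-1}).
\end{equation}
We put $\beta_0=0$ and $x_{-1}=x_0$. We call $x_t$ an \emph{iterate}, and $y_{t-1},x_t$ the \emph{points generated} by iteration $t$.

\begin{assumption}\label{as:mom}
The sequence $\{\beta_t\}\subset[0,1]$ is fixed in advance and, for some $a\ge1$ and all $t\ge1$,
\[
1-\beta_t\le a\Big(\frac1t+\frac1{\sqrt\kappa}\Big),\qquad|\beta_{t+1}-\beta_t|\le\frac a{t^2}.
\]
\end{assumption}

FISTA uses $\beta_t=(\theta_t-1)/\theta_{t+1}$, where $\theta_1=1$ and $\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$. Here $\theta_t\ge(t+1)/2$ and $\theta_{t+1}-\theta_t=1/2+O(1/t)$. Hence $1-\beta_t=3/(2\theta_{t+1})+O(t^{-2})$, and the assumption holds with a universal $a$. It also holds for $\beta_t=(t-1)/(t+\alpha)$ with fixed $\alpha\ge2$, and for the constant momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

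A \emph{restart scheme} performs runs $j=0,1,\dots$. Run $j$ starts at $z_j$ and is ended after $m_j$ iterations, and $z_{j+1}$ is its iterate of index $b_j\le m_j$. Throughout, $\delta\doteq1/600$.

\begin{assumption}\label{as:scheme}
The restart scheme satisfies the following.
\begin{enumerate}
\item Its decisions are deterministic functions of $L$, $\mu$, the tolerance, and the positions, objective values and gradient mappings of $z_0$ and of the points generated so far.
\item It restarts from the last iterate. With the FISTA momentum, it may instead restart from an iterate of least objective value among $x_0,\dots,x_{m_j}$.
\item Every completed run $j\ge1$ satisfies
\[
m_j\le\kappa^{1/3}\quad\text{or}\quad m_j\ge\kappa^{-\delta}\max_{i<j}m_i.
\]
\end{enumerate}
\end{assumption}

Condition (\textit{iii}) holds if the periods $m_j$ are non-decreasing. It also allows them to shrink moderately, and it allows any number of short runs between the others. In particular, proximal gradient steps, which are runs of length one, may be inserted freely. The best-iterate option in (\textit{ii}) is the one used in \cite{AKL}.

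We will need two standard inequalities.

\begin{property}\label{pr:basic}
For every $x\in\operatorname{dom}f$ and $t\ge1$,
\begin{equation}\label{eq:prox}
f(x_t)-f(x)\le\tfrac L2\big(\|y_{t-1}-x\|^2-\|x_t-x\|^2\big).
\end{equation}
With the FISTA momentum,
\begin{equation}\label{eq:fista}
f(x_t)-f(x)\le\frac{2L\|x_0-x\|^2}{(t+1)^2}.
\end{equation}
\end{property}

\begin{proof}
Inequality \eqref{eq:prox} is \cite[Lemma 2.3]{BT}. As in \cite[Theorem 4.4]{BT}, apply it at $(1-1/\theta_t)x_{t-1}+x/\theta_t$. Convexity and $\theta_t^2-\theta_t=\theta_{t-1}^2$, with $\theta_0=0$, show that
\[
\tfrac2L\theta_t^2(f(x_t)-f(x))+\|\theta_tx_t-(\theta_t-1)x_{t-1}-x\|^2
\]
is non-increasing in $t\ge0$. This gives \eqref{eq:fista}.
\end{proof}

\section{Upper bounds for the gradient exit condition}\label{sec:upper}

The first claim below restates the guarantee of \cite{AKL} in terms of the initial gradient. The second shows that quadratic functions cannot prove it to be the best possible.

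\begin{property}\label{pr:upper}
Let $\|g(z_0)\|\le G$ and $0<\epsilon\le G/2$, and use the FISTA momentum.
\begin{enumerate}
\item One proximal gradient step followed by \cite[Algorithm 2]{AKL} satisfies Assumption~\ref{as:scheme}, and finds a point with $\|g\|\le\epsilon$ within $O(\sqrt\kappa\ln(\kappa G/\epsilon))$ iterations.
\item If $\Psi=0$ and $f$ is quadratic, restarting from the last iterate every $\lceil4\sqrt\kappa\rceil$ iterations finds such a point within $O(\sqrt\kappa\ln(G/\epsilon))$ iterations.
\end{enumerate}
\end{property}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Proposed lower bound}\label{sec:lower}

Fix a scheme satisfying Assumptions~\ref{as:mom} and \ref{as:scheme}. We describe an oracle that reports values and gradients during its first $N$ iterations, and then show that the reports come from a smooth strongly convex function. We may suppose that the scheme never terminates and obeys Assumption~\ref{as:scheme} on every sequence of reports, by ignoring any restart that would violate it.

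In the construction $L=1$, $\kappa$ is large, and
\[
n\doteq\sqrt\kappa,\quad D\doteq\kappa^\delta=n^{1/300},\quad N\doteq\Big\lfloor\frac{n\ln D}6\Big\rfloor.
\]
The space $\R^{2N}$ consists of a \emph{base block} $\tau\in\R^{N+2}$, some planes called \emph{rotors}, and unused coordinates that stay at zero. The reported value is the sum of the contributions of the base block and the rotors.

\subsubsection*{The base block}
Lemma~\ref{le:cheb} in Appendix~\ref{app:tech} provides $\lambda_0,\dots,\lambda_N\in[2n^{-2},1/4]$ and a probability vector $\nu$ such that
\begin{equation}\label{eq:cheb}
\sum_i\nu_iQ(\lambda_i)^2\ge\frac{Q(0)^2}{D^2}
\end{equation}
for every polynomial $Q$ of degree at most $N$. Define $H$ and $\tau_0$ by
\begin{align*}
H&\doteq\operatorname{diag}(\lambda_0,\dots,\lambda_N,D^2/n^2),\\
H\tau_0&=(\sqrt{\nu_0},\dots,\sqrt{\nu_N},D).
\end{align*}
The block reports the value $\varphi(\tau)\doteq\frac12\|\tau\|_H^2$ and the gradient $H\tau$. The initial point is $z_0=(\tau_0,0)$. Note that
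\begin{equation}\label{eq:init}
\|H\tau_0\|^2=1+D^2,\qquad\|\tau_0\|_H^2\le2n^2.
\end{equation}

\subsubsection*{Rotors}
Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. A rotor has a rise time $T$ and a frequency $\omega$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|\zeta-1|=\omega$, and set $F_0=0$ and
\begin{equation}\label{eq:rotor}
\begin{aligned}
X_t&\doteq D\omega^{-2}\chi(t/T)\zeta^t,\\
Y_t&\doteq X_t+\beta_t(X_t-X_{t-1}),\\
F_{t+1}&\doteq(1-\omega^2)Y_t-X_{t+1}.
\end{aligned}
\end{equation}
Each rotor is attached to one run $j$. The \emph{phase} $\pi$ of a point is $0$ before run $j$, is $t$ for the two points generated by iteration $t$ of run $j$, and is $b_j$ after run $j$. At a point with phase $\pi$ and coordinate $\xi\in\mathbb C$ in the plane of the rotor, the rotor reports the gradient $\omega^2\xi+F_\pi$ and the value
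\begin{equation}\label{eq:value}
\frac{\omega^2}2|\xi|^2+\ip{F_\pi}{\xi}-\sum_{t=1}^{\pi}\ip{F_t-F_{t-1}}{X_t}.
\end{equation}
The rotor therefore rests at zero before run $j$. By \eqref{eq:run} and \eqref{eq:rotor}, it follows $X_t,Y_t$ during run $j$. Afterwards it moves in a fixed quadratic potential.

\subsubsection*{Attaching the rotors}
Put
\[
K\doteq n/D^7,\qquad K_0\doteq n/D^3,\qquad\omega_s\doteq n^{-0.9}/4.
\]
Let $j_0$ be the first run, if any, that performs more than $K_0/2$ iterations. It receives a \emph{slow} rotor with $(T,\omega)=(K_0,\omega_s)$. Every later run receives a slow rotor with $(T,\omega)=(K,\omega_s)$ and a \emph{fast} rotor with $(T,\omega)=(n^{0.9},n^{-1/2})$. In all three cases
\begin{equation}\label{eq:param}
n^{0.9}\le T\le n,\qquad\omega^2T\le1,\qquad\omega T\to\infty.
\end{equation}

A rotor contributes nothing until its run exceeds $T/2$ iterations, so we allocate its plane only at that moment. Each report is thus determined by decisions that the scheme has already made.

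Call a completed run $j\ge j_0$ \emph{short} if $m_j\le n^{2/3}$, and \emph{long} otherwise. Short runs allocate no plane. By Assumption~\ref{as:scheme}.(\textit{iii}), long runs satisfy
\begin{equation}\label{eq:long}
m_j\ge K_0/(2D)=D^3K/2.
\end{equation}
Hence at most $2(2ND^4/n+1)\le D^5$ planes are allocated, and they fit in $\R^{2N}$.

The idea is that a rotor carries a gradient of size $D$ with a potential energy of only $O(D^2/\omega^2)$, far below that of the base block. A restart removes its velocity but leaves its displacement. The slow rotor then keeps a large gradient for about $1/\omega_s$ iterations, which is long enough to start the next fast rotor. The fast rotor covers the rest of the run, while a new slow rotor is prepared for the next restart. Because the rotors are driven at resonance, the force $F_t$ is small, and the base block can absorb the loss of convexity that it causes. The next two properties make this precise.

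\begin{property}\label{pr:large}
For large $\kappa$, every reported gradient has norm at least $(3/4-o(1))D$.
\end{property}

\begin{property}\label{pr:interp}
For large $\kappa$, there is a $1$-smooth, $n^{-2}$-strongly convex $f:\R^{2N}\to\R$ that has all the reported values and gradients and satisfies $f(z_0)-f^*\le2n^2$.
\end{property}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:main} for both properties.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every $a\ge1$ there is $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $G>0$ and
\[
N=\Big\lfloor\frac{\sqrt\kappa\,\ln\kappa}{3600}\Big\rfloor.
\]
For every scheme satisfying Assumptions~\ref{as:mom} and \ref{as:scheme}, there are an $L$-smooth, $\mu$-strongly convex $f:\R^{2N}\to\R$ and a point $z_0$ with $\|\nabla f(z_0)\|=G$ such that:
\begin{enumerate}
\item $\|\nabla f\|>G/2$ at every point generated in the first $N$ iterations.
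\item With $x^*$ the minimizer of $f$,
\[
f(z_0)-f^*\le\frac{2\kappa^{1-2\delta}G^2}L,\qquad\|z_0-x^*\|\le\frac{2\kappa^{1-\delta}G}L.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:tight}
Under Assumptions~\ref{as:mom} and \ref{as:scheme}, let $\kappa\ge\kappa_0$ and $0<\epsilon\le G/2$. On some $L$-smooth, $\mu$-strongly convex problem with $\|g(z_0)\|=G$, the scheme needs at least
\[
\frac{\sqrt\kappa}{3606}\ln\Big(\frac{\kappa G}\epsilon\Big)
\]
iterations to generate a point with $\|g\|\le\epsilon$. For the FISTA momentum, the best worst-case complexity under Assumption~\ref{as:scheme} is therefore $\Theta(\sqrt\kappa\ln(\kappa G/\epsilon))$, and the scheme of Property~\ref{pr:upper}.(i) attains it.
\end{corollary}

\begin{corollary}\label{co:convex}
Consider the FISTA momentum and a scheme for smooth convex problems that satisfies Assumption~\ref{as:scheme}.(i)--(ii) and has non-decreasing periods. For every sufficiently large horizon $k$, which the scheme may know, there is an $L$-smooth convex problem on which all points generated in the first $k$ iterations satisfy
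\[
\|\nabla f\|>\frac{L\|z_0-x^*\|}{4\,k^{2-1/300}}.
\]
\end{corollary}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:main} for the theorem and both corollaries.
\end{proof}

\begin{remark}
On the functions of Theorem~\ref{th:main}, the gap to other methods is polynomial in $\kappa$. After $k$ iterations, OGM-G guarantees $\|\nabla f\|^2\le4L(f(z_0)-f^*)/(k+1)^2$ \cite[Theorem 6.1]{KF}. By claim (ii), it halves the gradient within $6\kappa^{1/2-\delta}$ iterations. Likewise, Corollary~\ref{co:convex} separates non-decreasing periods by a power of $k$ from the optimal rate $O(L\|z_0-x^*\|/k^2)$ (see \cite{LOZ}).
\end{remark}

\begin{remark}
The constants have not been optimized, and the value of $\kappa_0$ given by the proof is far beyond practical condition numbers. The theorem determines the order of the best uniform guarantee. It does not predict iteration counts on problems of moderate size.
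\end{remark}

\section{Application to schemes of the literature}\label{sec:apply}

Theorem~\ref{th:main} applies to the following methods with step size $1/L$. In the first three items, the inner method is FISTA.
\begin{enumerate}
\item \textbf{\textit{Performance-based restart:}} Algorithm~2 of \cite{AKL}. If its own test $f(z_j)-f(z_{j+1})\le G^2/(8L)$ is used, it cannot stop within $N$ iterations either, since that test implies $\|g(z_j)\|\le G/2$.
\item \textbf{\textit{Fixed-rate restart:}} every constant period, including the one of \cite[\S 5.2.2]{NNG} that serves as the benchmark in \cite{AKL}. Knowing $\mu$ does not remove the extra term.
\item \textbf{\textit{Estimated growth parameter:}} rules that keep or lengthen the period, possibly with proximal gradient steps between runs, as in \cite{FQ} and \cite{ADLR}.
\item \textbf{\textit{Constant momentum:}} Nesterov's method for strongly convex functions \cite[\S 2.2]{Nes}, viewed as a single run.
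\item \textbf{\textit{Final gradient phase:}} any of the above, followed at a moment of its choice by gradient descent.
\end{enumerate}

The theorem does not cover randomized schemes, schemes that are given $f^*$, or backtracking as in \cite{Free}. The function and gradient heuristics of \cite{OC} do not enforce Assumption~\ref{as:scheme}.(\textit{iii}), so they are not covered either.

\section{Conclusions}\label{sec:concl}

For deterministic restart schemes of constant-step FISTA with non-decreasing periods, and large $\kappa$, the complexity of the gradient exit condition is $\Theta(\sqrt\kappa\ln(\kappa G/\epsilon))$ in the model considered here. Within this family, the guarantee derived from \cite{AKL} can be improved only by a constant factor. Exact knowledge of the growth parameter, testing every iterate and adding gradient steps all leave the order unchanged. A scheme that satisfies the rest of our assumptions can do better only by following a run with one that is polynomially shorter, yet longer than $\kappa^{1/3}$. We have not determined the best exponent in Corollary~\ref{co:convex}, or whether the example can be realized in fixed dimension.

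\appendix

\subsection{Proof of Property \ref{pr:upper}}\label{app:upper}

Let $z^+=z_0-g(z_0)/L$, $\Delta=f(z^+)-f^*$ and $r=\operatorname{dist}(z^+,\Omega_f)$. By \eqref{eq:prox}, $f(z^+)\le f(z_0)$, so $r^2\le2\Delta/\mu$. Applying \eqref{eq:prox} at the projection of $z^+$ onto $\Omega_f$ gives
\[
\Delta\le Gr+\frac{G^2}{2L}\le\frac\Delta2+\frac{G^2}\mu+\frac{G^2}{2L}.
\]
Hence $\Delta\le3G^2/\mu$.

Algorithm~2 of \cite{AKL} restarts from the best iterate and has non-decreasing periods \cite[Property 4]{AKL}. Run it from $z^+$ with FISTA and a tolerance $\eta$ on the decrease per run. By \cite[Theorem 1 and Remark 1]{AKL}, it stops within
\[
\frac{e\lceil8\sqrt\kappa\rceil}2\Big\lceil5+\frac{\ln(1+\Delta/\eta)}{\ln15}\Big\rceil
\]
iterations, and the starting point of its last run satisfies $\|g\|^2\le2L\eta$. Taking $\eta=\epsilon^2/(2L)$ proves the first claim.

For the second, scale to $L=1$. On $f(x)=\lambda x^2/2$ with $0<\lambda\le1$, we have $x_t=p_t(\lambda)x_0$ for a polynomial $p_t$. Optimizing the comparison point $x$ in \eqref{eq:fista} gives
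\begin{equation}\label{eq:poly}
p_t(\lambda)^2\le\frac1{1+\lambda(t+1)^2/4},\qquad t\ge1.
\end{equation}
By the QFG condition, the gradient of a quadratic $f$ lies in the span of the eigenvectors with $\lambda\ge1/\kappa$. Each run of length $\lceil4\sqrt\kappa\rceil$ therefore multiplies its norm by at most $1/2$. \qed

\subsection{Proofs for the lower bound}\label{app:main}

The proofs use Lemmas~\ref{le:cheb}--\ref{le:sep} of Appendix~\ref{app:tech}. A restart from the best iterate abandons the end of a run, so we arrange the iterations in a tree.

\begin{notation}\label{no:tree}
The node $(j,t)$, $t\ge1$, carries the points $y_{t-1}$ and $x_t$ of run $j$, and its parent is $(j,t-1)$. The root $(0,0)$ carries $z_0$, and $(j+1,0)$ is identified with $(j,b_j)$. The edge into $(j,t)$ has index $t$ and length $w_t$, where
\[
w_1=1,\qquad w_{t+1}=1+\beta_tw_t.
\]
We write $u(v)$ for the distance from the root to node $v$, and $\varphi(v)$ for the base value at its iterate.
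\end{notation}

For a rotor of run $j$, the phase of a point is the index of the node of the chain $(j,0),(j,1),\dots$ nearest to it in the tree.

\begin{proof}[Proof of Property \ref{pr:large}]
The claim holds at $z_0$ by \eqref{eq:init}. Consider a point of the node $v=(j,t)$. There are three cases.

\emph{Case 1: run $j$ has a rotor with $T\le t$.} By Lemma~\ref{le:rotor}.(\textit{ii}), this rotor reports a gradient of norm $(1+o(1))D$.

Outside Case 1, if $j>j_0$ then $t<n^{0.9}$. In that event, let $i$ be the last long run before $j$. It exists because run $j_0$ is long.

\emph{Case 2: $j>j_0$, $t<n^{0.9}$, and $b_i$ is at least the rise time of the slow rotor of run $i$.} At the iterate of $z=(i,b_i)$, this rotor has a gradient of norm $(1+o(1))D$. The runs between $i$ and $j$ are short. Since $w_t\le t$,
\[
u(v)-u(z)\le Nn^{2/3}+n^{1.8}\le2n^{1.8}.
\]
By Lemma~\ref{le:free}, the gradient retains a fraction of at least $1-4\omega_s^2n^{1.8}=3/4$ of its norm.

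\emph{Case 3: all other nodes.} Lemma~\ref{le:best}.(\textit{iii}) gives $b_i\ge K$ for every long run. The remaining possibilities are thus: $j<j_0$ or $j_0$ does not exist; $j=j_0$ and $t<K_0$; or $i=j_0$, $b_i<K_0$ and $t<n^{0.9}$. In each of them, all edges from the root to $v$ have index at most $K_0$, so $u(v)\le NK_0$. By Lemma~\ref{le:free}, the last coordinate of the base block has a gradient of at least
\[
D\Big(1-\frac{2D^2NK_0}{n^2}\Big)\ge D\Big(1-\frac{\ln D}{3D}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Property \ref{pr:interp}]
We use the following case of \cite[Theorem 4]{THG}. A finite family of points $P$, with values $\tilde f_P$ and gradients $\tilde g_P$, is interpolated by a convex $\frac12$-smooth function if and only if all pairs satisfy
\begin{equation}\label{eq:THG}
\tilde f_{P'}-\tilde f_P-\ip{\tilde g_P}{P'-P}\ge\|\tilde g_{P'}-\tilde g_P\|^2.
\end{equation}
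Let $W$ be the diagonal matrix equal to $H$ on the base block, $\omega^2I$ on each rotor and $I/4$ on the unused coordinates. Then $2n^{-2}I\preceq W\preceq I/4$. Define $\tilde f_P$ and $\tilde g_P$ by subtracting $\frac14\|P\|_W^2$ and $\frac12WP$ from the reports.

Fix $P$ and $P'$, with base coordinates $\tau,\tau'$. For a given rotor, let $\xi,\xi'$ be their coordinates and $\pi,\pi'$ their phases. Let $J$ be the set of integers $t>T/2$ with $\min\{\pi,\pi'\}<t\le\max\{\pi,\pi'\}$. By \eqref{eq:value}, the left side of \eqref{eq:THG} is $\frac14\|P'-P\|_W^2$ plus, for each rotor,
\[
E=\pm\sum_{t\in J}\ip{F_t-F_{t-1}}{\xi'-X_t},
\]
where the sign is that of $\pi'-\pi$. Since $W\preceq I/4$, the right side is at most $\frac18\|P'-P\|_W^2$ plus $2|F_{\pi'}-F_\pi|^2$ for each rotor. It thus suffices to show
\begin{equation}\label{eq:need}
\sum_{\rm rotors}\big(|E|+2|F_{\pi'}-F_\pi|^2\big)\le\tfrac18\|P'-P\|_W^2.
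\end{equation}

A rotor with $J=\emptyset$ contributes zero. Suppose that $s\doteq|J|\ge1$. The phases differ, so one of the two points was generated no later than the run of the rotor. By Lemma~\ref{le:rotor}.(\textit{i}), its coordinate is within $O(sD/\omega)$ of $X_t$ for every $t\in J$. Hence $|\xi'-X_t|\le|\xi'-\xi|+O(sD/\omega)$. Using $|F_t-F_{t-1}|=O(D/T)$, Young's inequality and $\omega T\ge1$, we obtain
\begin{align}
|E|+2|F_{\pi'}-F_\pi|^2
&\le O\Big(\frac{sD}T\Big)|\xi'-\xi|+O\Big(\frac{s^2D^2}{\omega T}\Big)\nonumber\\
&\le\frac{\omega^2}8|\xi'-\xi|^2+O\Big(\frac{s^2D^2}{\omega T}\Big).\label{eq:one}
\end{align}
The first term is the share of this rotor in the right side of \eqref{eq:need}. We show that the base block absorbs all the second terms.

Let $\ell$ be the length of the tree path between the nodes of $P$ and $P'$, and $\ell_j$ the length of its part in run $j$. For a rotor of run $j$, the edges of that run with index in $J$ lie on this path. Each has length at least $cT$ by Lemma~\ref{le:free}, so $s=O(\ell_j/T)$. There are at most two rotors per run, and $\sum_j\ell_j^2\le\ell^2$. Moreover, $1/(\omega T^3)$ is at most $4D^{21}n^{-2.1}$ for slow rotors and equals $n^{-2.2}$ for fast ones. The second terms in \eqref{eq:one} therefore sum to
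\[
O\big(D^{23}n^{-2.1}\ell^2\big)=o\Big(\frac{\ell^2}{n^2D^4}\Big),
\]
because $D^{27}=n^{0.09}$. If some $J$ is nonempty, the path contains an edge of index greater than $n^{0.9}/2$. Lemma~\ref{le:sep} then gives $\|\tau'-\tau\|_H^2\ge c\ell^2/(n^2D^4)$. This proves \eqref{eq:need}.

Let $\tilde f$ be the interpolant and $f=\tilde f+\frac14\|\cdot\|_W^2$. Then $f$ matches the reports, is $\frac58$-smooth and is $n^{-2}$-strongly convex. Convexity of $\tilde f$ and $\nabla f(z_0)=Wz_0$ give, for all $x$,
\begin{align*}
f(x)&\ge f(z_0)+\ip{Wz_0}{x-z_0}+\tfrac14\|x-z_0\|_W^2\\
&\ge f(z_0)-\|\tau_0\|_H^2.
\end{align*}
The bound on $f(z_0)-f^*$ follows from \eqref{eq:init}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Rescaling the values and the variable transforms a scheme satisfying the assumptions into another one. We may therefore take $L=1$ and $G=\sqrt{1+D^2}$. Let $f$ be the function of Property~\ref{pr:interp}. The scheme is deterministic, so by induction it generates the same points on $f$ as it did against the oracle. Property~\ref{pr:large} gives claim (\textit{i}). Claim (\textit{ii}) follows from $f(z_0)-f^*\le2\kappa$, $\|z_0-x^*\|^2\le2\kappa(f(z_0)-f^*)$ and $G\ge\kappa^\delta$.
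\end{proof}

\begin{proof}[Proof of Corollaries \ref{co:tight} and \ref{co:convex}]
Let $N_\epsilon$ be the worst-case number of iterations. Theorem~\ref{th:main} gives $3600N_\epsilon\ge n\ln\kappa$. Next, let $1\le M<(n/6)\ln(G/\epsilon)$ be an integer. With $L=1$, take the quadratic with the eigenvalues $\lambda_i$ of Lemma~\ref{le:cheb} and initial gradient $(G\sqrt{\nu_i})_i$. Each gradient in the first $M$ iterations has components $G\sqrt{\nu_i}Q(\lambda_i)$ with $\deg Q\le M$ and $Q(0)=1$. Its norm is at least $Ge^{-6M/n}>\epsilon$. Thus $6N_\epsilon\ge n\ln(G/\epsilon)$, which is also true if no such $M$ exists. Adding the two bounds and recalling Property~\ref{pr:upper}.(\textit{i}) proves Corollary~\ref{co:tight}.

For Corollary~\ref{co:convex}, apply Theorem~\ref{th:main} with $\kappa=k^2$. For large $k$ we have $N\ge k$, and claim (\textit{ii}) gives $G/2\ge L\|z_0-x^*\|/(4k^{2-2\delta})$.
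\end{proof}

\subsection{Technical results on the construction}\label{app:tech}

The first lemma is the classical Chebyshev argument. In the others, $\kappa$ is large and we use Notation~\ref{no:tree}.

\begin{lemma}\label{le:cheb}
Let $n\ge12$ and let $M\ge1$ be an integer. There are $\lambda_0,\dots,\lambda_M\in[2n^{-2},1/4]$ and a probability vector $\nu$ such that $\sum_i\nu_iQ(\lambda_i)^2\ge e^{-12M/n}Q(0)^2$ whenever $\deg Q\le M$.
\end{lemma}

\begin{proof}
Let $C_M$ be the Chebyshev polynomial of the interval, and $\lambda_i$ the points where it equals $\pm1$. Lagrange interpolation gives $Q(0)=\sum_il_iQ(\lambda_i)$. The $l_i$ alternate in sign because $0$ is outside the interval. Thus, with $r=\sqrt8/n$,
\[
\Lambda\doteq\sum_i|l_i|=|C_M(0)|\le\Big(\frac{1+r}{1-r}\Big)^M\le e^{6M/n}.
\]
Take $\nu_i=|l_i|/\Lambda$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Motion in a quadratic potential]\label{le:free}
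We have $c\min\{t,n\}\le w_t\le t$. Suppose that a run starts at node $z$ and that, from then on, some coordinate or plane reports the gradient $\lambda(x-\bar x)$, with $\bar x$ and $0<\lambda\le1/4$ fixed. Let $\gamma$ be this gradient at the iterate of $z$, and let $v$ be a node of this or a later run. Then:
\begin{enumerate}
\item The gradient is $R(\lambda)\gamma$ at the iterate of $v$, and $R(\lambda)\gamma/(1-\lambda)$ at its other point. Both factors are polynomials of degree at most $N$, determined by $z$, $v$ and the tree, with $R(0)=1$ and $-R'(0)=u(v)-u(z)$.
\item $|R(\lambda)|\le1$ and $1-R(\lambda)\le2\lambda(u(v)-u(z))$.
\item In this coordinate or plane, consecutive iterates of these runs differ by at most $|\gamma|/\sqrt\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $w_t\le t$. Put $c=1/(2a+1)$ and $m=\min\{t,n\}$. If $w_t\ge cm$, Assumption~\ref{as:mom} gives $w_{t+1}\ge1+cm-2ac=c(m+1)$. The lower bound follows by induction.

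Take $\bar x=0$. Within a run, $x_t=(1-\lambda)y_{t-1}$ and
\begin{equation}\label{eq:scalar}
x_t-x_{t-1}=\beta_{t-1}(x_{t-1}-x_{t-2})-\lambda y_{t-1}.
\end{equation}
Hence $x_t=p_t(\lambda)x_0$, where $\deg p_t\le t$, $p_t(0)=1$ and $-p_t'(0)=w_1+\dots+w_t$. Multiplying over the runs proves (\textit{i}).

By \eqref{eq:prox} at $x=x_{t-1}$, the quantity $\lambda|x_t|^2+|x_t-x_{t-1}|^2$ is non-increasing within a run. Thus $|x_t|\le|x_0|\le|\gamma|/\lambda$ in every run, which gives $|R(\lambda)|\le1$ and (\textit{iii}). Finally, $\lambda|y_{t-1}|\le2|\gamma|$, so \eqref{eq:scalar} yields $|x_t-x_{t-1}|\le2w_t|\gamma|$. Summing along the path from $z$ to $v$ completes (\textit{ii}).
\end{proof}

\begin{lemma}[Rotor estimates]\label{le:rotor}
Every rotor satisfies:
\begin{enumerate}
\item $X_t$, $Y_{t-1}$ and $F_t$ vanish for $1\le t\le T/2$. For all $t\ge1$,
\begin{gather*}
|X_t-X_{t-1}|+|Y_{t-1}-X_t|=O(D/\omega),\\
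|F_t|=O(D/(\omega T)),\quad|F_t-F_{t-1}|=O(D/T).
\end{gather*}
\item At both points of iteration $t$ of its run, its gradient has norm at most $2D$. The norm is $(1+o(1))D$ if $t\ge T$.
\item Its value changes by $O(D^2/\omega)$ between consecutive iterates of any run.
\end{enumerate}
\end{lemma}

\begin{proof}
The vanishing follows from \eqref{eq:rotor}, so consider $t\ge T/4$. Write $\chi_t=\chi(t/T)$, $\chi_t'=\chi_t-\chi_{t-1}$ and $e_t=1-(1-\omega^2)\beta_t$. The differences of $\chi_t$ of order $k\le3$ are $O(T^{-k})$. Assumption~\ref{as:mom} and \eqref{eq:param} give $e_t=O(1/T)$ and $e_{t+1}-e_t=O(T^{-2})$. We have
\[
X_t-X_{t-1}=D\omega^{-2}\zeta^tq_t,\quad q_t\doteq\chi_t(1-\zeta^{-1})+\chi_t'\zeta^{-1},
\]
where $q_t=O(\omega)$ and $q_{t+1}-q_t=O(\omega/T)$. This proves the estimates on $X$ and $Y$. Next,
\begin{align*}
-F_{t+1}={}&X_{t+1}-(2-\omega^2)X_t+X_{t-1}\\
&+e_t(X_t-X_{t-1}).
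\end{align*}
The resonance identity $\zeta+\zeta^{-1}=2-\omega^2$ turns the right side into $D\omega^{-2}\zeta^tr_t$, with
\[
r_t=(\chi'_{t+1}-\chi'_t)\zeta+\chi'_t(\zeta-\zeta^{-1})+e_tq_t.
\]
Here $r_t=O(\omega/T)$ and $r_{t+1}-r_t=O(\omega/T^2)$. Since $|\zeta-1|=\omega\ge1/T$, the estimates on $F$ follow.

By (\textit{i}) and \eqref{eq:param}, both gradients of iteration $t$ equal $\omega^2X_t+o(D)$. This proves (\textit{ii}).

During the run of the rotor, the increment of \eqref{eq:value} is
\[
\ip{\tfrac12\omega^2(X_t+X_{t-1})+F_{t-1}}{X_t-X_{t-1}}=O(D^2/\omega).
\]
In later runs its value is a fixed quadratic. By Lemma~\ref{le:free} and (\textit{ii}), the gradients at the iterates are at most $2D$ and the steps at most $2D/\omega$. This proves (\textit{iii}).
\end{proof}

\begin{lemma}[Position of the restart point]\label{le:best}
The following hold.
\begin{enumerate}
\item The total value of the rotors changes by at most $\rho=o(K/D^2)$ between consecutive iterates of a run.
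\item With the FISTA momentum, if a run starts at node $z$ and $v$ is a node of this or a later run, then
\[
\varphi(z)-\varphi(v)\ge\frac{u(v)-u(z)}{8D^2}.
\]
\item Every long run satisfies $b_j\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $D^5$ rotors, each with $\omega\ge\omega_s$. Lemma~\ref{le:rotor}.(\textit{iii}) gives $\rho=O(D^7n^{0.9})=O(D^{14}n^{-0.1}K)$. Since $D^{16}=o(n^{0.1})$, this proves (\textit{i}).

Let $\tau^{(t)}$ be the base coordinate of iterate $t$ of a FISTA run. By \eqref{eq:poly}, $1-p_t^2\ge\lambda t^2p_t^2/4$. Summing over the coordinates, and then using Lemma~\ref{le:free}.(\textit{i}) and \eqref{eq:cheb}, we get
\begin{equation}\label{eq:decr}
\varphi(\tau^{(0)})-\varphi(\tau^{(t)})\ge\frac{t^2}8\|H\tau^{(t)}\|^2\ge\frac{t^2}{8D^2}.
\end{equation}
Since $w_1+\dots+w_t\le t^2$, summing over the runs proves (\textit{ii}).

If $b_j=m_j$, claim (\textit{iii}) follows from \eqref{eq:long}. Otherwise the momentum is that of FISTA, and $b_j$ is the index of a best iterate. By Lemma~\ref{le:free}.(\textit{ii}), $1-p_t^2\le4\lambda t^2$. Hence, using \eqref{eq:init},
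\[
\varphi(\tau^{(0)})-\varphi(\tau^{(t)})\le2t^2\|H\tau^{(0)}\|^2\le4D^2t^2.
\]
At an iterate with $t<K$, the reported value has therefore decreased by at most $4D^2K^2+\rho K\le5D^2K^2$ since the start of the run. By \eqref{eq:decr} and \eqref{eq:long}, at the last iterate it has decreased by at least
\[
\frac{m_j^2}{8D^2}-\rho m_j\ge\frac{m_j^2}{9D^2}\ge\frac{D^4K^2}{36}>5D^2K^2.
\]
No iterate with $t<K$ can thus be a best one.
\end{proof}

\begin{lemma}[Separation in the base block]\label{le:sep}
Let $\tau,\tau'$ be the base coordinates of points of the nodes $v,v'$. Suppose that the path between $v$ and $v'$ has length $\ell$ and contains an edge of index greater than $n^{0.9}/2$. Then
\[
\|\tau-\tau'\|_H\ge\frac{c\,\ell}{nD^2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:free}, $\ell\ge cn^{0.9}$. The same lemma gives $\tau-\tau'=Q(H)H\tau_0$ for a polynomial $Q$ with $\deg Q\le N$ and $|Q(0)|\ge|u(v)-u(v')|-1$. By \eqref{eq:cheb},
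\[
\|\tau-\tau'\|_H^2\ge\sum_i\lambda_i\nu_iQ(\lambda_i)^2\ge\frac{2Q(0)^2}{n^2D^2}.
\]
This settles the case $|u(v)-u(v')|\ge\ell/2$, which includes the case in which one node is an ancestor of the other.

In the remaining case, after exchanging the nodes if necessary, $v=(j,t)$ with $t>b_j$, and $v'$ belongs to a later run. The scheme then uses the FISTA momentum, and $z=(j,b_j)$ carries a best iterate of run $j$. The numbers
\[
\alpha=u(v)-u(z),\qquad\alpha'=u(v')-u(z)
\]
sum to $\ell$, and both lie in $(\ell/4,3\ell/4)$.

Run $j$ cannot be short. If it were, then $\alpha\le n^{4/3}$, and the edge of large index would lie in a later run. The path from $z$ to $v'$ would contain all the preceding edges of that run. This would give $\alpha'\ge cn^{1.8}$, contradicting $\alpha'<3\alpha$.

If $j<j_0$, or if $j_0$ does not exist, all rotors are at rest during run $j$, and so $\varphi(v)\ge\varphi(z)$. If run $j$ is long, then $b_j\ge K$. The edges from $z$ to $v$ have length at least $cK$, so $t-b_j=O(\ell/K)$. The reported value at the iterate of $v$ is no smaller than that at $z$. Lemma~\ref{le:best}.(\textit{i}) then gives
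\[
\varphi(v)\ge\varphi(z)-O(\rho\ell/K)=\varphi(z)-o(\ell/D^2).
\]
In both situations, Lemma~\ref{le:best}.(\textit{ii}) applied to $v'$ yields
\[
\varphi(v)-\varphi(v')\ge\frac\ell{32D^2}-o\Big(\frac\ell{D^2}\Big).
\]

The two points of a node have base coordinates $y$ and $(I-H)y$. Their base values differ by at most $\|Hy\|^2=O(D^2)=o(\ell/D^2)$. Hence $\varphi(\tau)-\varphi(\tau')\ge c\ell/D^2$. Finally, Lemma~\ref{le:free} and \eqref{eq:init} give $\|\tau\|_H,\|\tau'\|_H\le3n$, so that $\varphi(\tau)-\varphi(\tau')\le3n\|\tau-\tau'\|_H$. The claim follows.
\end{proof}

\end{document}
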